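# Differentiable Annealed Importance Sampling With a Learned Schedule Fits the Median of the Posterior Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Zenn & Bamler (2024) use the initial distribution of differentiable annealed importance sampling (DAIS) as an approximate posterior. For many perfect transitions and an equally spaced annealing schedule, it minimizes the symmetrized Kullback-Leibler (KL) divergence to the target. In practice, however, the schedule is learned too. We determine the resulting fit for Gaussian targets, factorized Gaussian initial distributions, and perfect transitions.

We prove that the limiting objective, the thermodynamic length of the annealing path, is convex in the log-variances. Its unique minimizer obeys a dimension-free *median* law, whereas the symmetrized KL fit is governed by the extreme eigenvalues of the covariance. When the number of transitions is proportional to the log condition number, DAIS fits an explicit quantile below the median. Learning the schedule can make the variance estimates better or worse by an unbounded factor.

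## 1 Introduction

Annealed importance sampling (AIS) (Neal, 2001) estimates the normalization constant of a target $p=f/Z$ by moving samples from an initial distribution $q_0$ through $K$ intermediate distributions. DAIS (Geffner & Domke, 2021; Zhang et al., 2021) makes the resulting lower bound on $\log Z$ differentiable, so that $q_0$ can be trained. Zenn & Bamler (2024) propose to keep only the trained $q_0$ as a compact posterior approximation, a method they call $\mathrm{DAIS}_0$. They find that it often estimates variances more accurately than variational inference (VI), and they relate this to the symmetrized KL divergence.

Their theorem fixes an equally spaced schedule, while their algorithm learns the schedule jointly with $q_0$. A schedule is usually regarded as a choice that affects only efficiency. In $\mathrm{DAIS}_0$ it also affects the reported posterior. We therefore ask: "Which variances does $\mathrm{DAIS}_0$ report when its schedule is learned?"

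Suppose that a Gaussian target treats all coordinates alike. Then the true marginal variance is the arithmetic mean of the eigenvalues of its covariance. VI reports their harmonic mean, and the symmetrized KL divergence gives the geometric mean of these two numbers. We show that, with a learned schedule, $\mathrm{DAIS}_0$ reports a smoothed median of the eigenvalues.

The difference can be large. Consider nearly noiseless linear regression in which the data determine a fraction $\alpha$ of the directions. The true variance is $1-\alpha$, and both the VI variance and the symmetrized KL variance tend to zero. With a learned schedule, the variance tends to $\max\{1-2\alpha,0\}$.

Section 4 states the median law for arbitrary covariances and a quantile law for finitely many transitions. Section 5 works out three examples, including a bimodal target on which the limiting objective is mode-seeking.

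## 2 Related Work

**Schedules and Thermodynamic Length.** For fixed endpoints, an optimal schedule moves at constant speed in the Fisher metric, and its cost is governed by the length of the path (Gelman & Meng, 1998; Crooks, 2007; Grosse et al., 2013). Syed et al. (2024) develop this theory for sequential Monte Carlo and call the length the global barrier. Patel et al. (2026) optimize schedules under imperfect mixing. We take the length functional from this literature and study its minimizer over an endpoint.

**Learning the Initial Distribution.** Zenn & Bamler (2024) analyze the initial distribution under equal spacing. Surjanovic et al. (2022) fit the reference of parallel tempering with the forward KL divergence. Zhang et al. (2021) bound the gap of DAIS on Gaussian targets with imperfect transitions and a fixed initial distribution.

**Factorized Gaussian VI.** The closest analysis of fitted variances is that of Margossian et al. (2025), who order the fits obtained from KL, $\alpha$-, and score-based divergences on Gaussian targets. Theorem 4.2(i) is an ordering result of their kind for the thermodynamic length. To our knowledge, the convexity theorem and the median and quantile laws are new.

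## 3 The Gap of (Differentiable) AIS

### 3.1 Equally Spaced and Optimal Schedules

Let $\pi_\beta\propto q_0^{1-\beta}p^\beta$ and $0=\beta_0\le\dots\le\beta_K=1$. As in the theorem of Zenn & Bamler (2024), we assume one particle and perfect transitions, meaning that each transition returns an independent sample from its annealing distribution. The gap between $\log Z$ and the lower bound is then (Grosse et al., 2013)

$$\Delta=\sum_{k=1}^K D_{\rm KL}(\pi_{\beta_{k-1}}\|\pi_{\beta_k}).$$

The thermodynamic length of the path is

$$\Lambda(q_0)=\int_0^1\sqrt{\operatorname{Var}_{\pi_\beta}[\log(p/q_0)]}\,d\beta .$$

**Theorem 3.1** (Grosse et al., 2013; see also Zenn & Bamler, 2024). *Fix $q_0$ and $p$ with a sufficiently regular path. For equal spacing, $K\Delta\to\frac12D_{\rm KL}(q_0\|p)+\frac12D_{\rm KL}(p\|q_0)$. For the optimal smooth reparameterization of the schedule, $K\Delta\to\frac12\Lambda(q_0)^2$.*

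*Proof.* See Grosse et al. (2013). Our proofs do not use this theorem. ∎

### 3.2 Gaussian Targets

After a translation, let $p=\mathcal N(0,\Sigma)$ on $\mathbb R^d$. Let $q_0=\mathcal N(m,D)$ with $D=\operatorname{diag}(e^{b_1},\dots,e^{b_d})$. A mean $m\ne0$ only adds a positive term to $\Delta$, so we set $m=0$.

Let $\lambda_j=e^{a_j}$ be the eigenvalues of $M=D^{1/2}\Sigma^{-1}D^{1/2}$. We call them *variance ratios*: in the $j$-th joint principal direction, the variance of $q_0$ is $\lambda_j$ times that of $p$. Put

$$\tau_j(\beta)=1-\beta+\beta\lambda_j,\qquad g_j(\beta)=\frac{\lambda_j-1}{\tau_j(\beta)},\qquad \phi(x)=e^x-1-x .$$

In suitable coordinates, $\pi_\beta$ has precision $\operatorname{diag}(\tau_j(\beta))$. Hence

$$\Delta=\frac12\sum_{j,k}\phi(x_{jk}),\qquad x_{jk}=\log\frac{\tau_j(\beta_k)}{\tau_j(\beta_{k-1})}=\int_{\beta_{k-1}}^{\beta_k}g_j\,d\beta,\tag{1}$$

and

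$$\sqrt2\,\Lambda=\ell(a):=\int_0^1\|g(\beta)\|_2\,d\beta .$$

Let $D^K$ be the covariance in any joint minimizer of (1) over $D$ and the schedule. A minimizer exists, since $\Delta\ge\frac K2\sum_j\phi(a_j/K)$ by Jensen's inequality and $D_{ii}(\Sigma^{-1})_{ii}\in[\lambda_{\min},\lambda_{\max}]$.

For comparison, the reverse, symmetrized, and forward KL divergences are minimized, respectively, by

$$D_{ii}=1/(\Sigma^{-1})_{ii},\qquad D_{ii}=\sqrt{\Sigma_{ii}/(\Sigma^{-1})_{ii}},\qquad D_{ii}=\Sigma_{ii}.\tag{2}$$

## 4 Analyzing the Initial Distribution Under a Learned Schedule

### 4.1 DAIS Fits the Median

Minimizing over schedules takes a pointwise minimum of many objectives, which could create spurious local minima. Our first result shows that this does not happen in the limit.

**Theorem 4.1.** *The function $\ell$ is convex on $\mathbb R^d$. For every $\Sigma$, the length $\Lambda$ is convex in the log-variances $b$ and has a unique minimizer $D^\star$. Moreover, $D^K\to D^\star$ as $K\to\infty$.*

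*Proof.* See Appendix A. ∎

Our main result describes this minimizer.

**Theorem 4.2 (Median law).** *In every dimension and for every $\Sigma$, the following hold.*

*(i) For all $i$, $\;1/(\Sigma^{-1})_{ii}\le D^\star_{ii}\le\Sigma_{ii}$.*

*(ii) For every $R>1$, the variance ratios of $D^\star$ satisfy*

$$\frac{\#\{j:\lambda_j\ge R\}}d\le\frac12+\frac1{R-1},\qquad \frac{\#\{j:\lambda_j\le 1/R\}}d\le\frac12+\frac1{R-1}.$$

*(iii) If every spectral projector of $\Sigma$ has constant diagonal, as for a circulant matrix, then $D^\star=vI$.*

*Proof.* See Appendix B. ∎

In case (iii), the ratios are $v$ divided by the eigenvalues of $\Sigma$. Thus $v$ is within a factor $R$ of the central band of the spectrum, between the quantile levels $\frac12\pm\frac1{R-1}$. This holds regardless of the condition number.

**Sharpness.** The term $1/(R-1)$ cannot be replaced by anything smaller than $1/(2R)$ (Section 5.3).

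**Comparison With the Symmetrized KL Divergence.** By (2), a single small eigenvalue can send all symmetrized KL variances to zero. Under a learned schedule, a minority of directions cannot do this, however extreme they are. Intuitively, the schedule spreads the work on these directions over many transitions, so that their contribution to the length is only logarithmic.

### 4.2 Finitely Many Transitions Fit a Lower Quantile

To see how many transitions are needed, we consider increasingly ill-conditioned targets

$$\Sigma_T=U\operatorname{diag}(e^{Ts_1},\dots,e^{Ts_d})U^\top,\qquad s_1\le\dots\le s_d,\quad s_1<s_d .$$

Here $U$ is a fixed orthogonal matrix with no vanishing minor, which holds for almost every $U$. Let $F(s)=\#\{j:s_j\le s\}/d$. We call $t$ a $u$-quantile if $F(t-)\le u\le F(t)$.

For $u\in[0,1]$, $\nu\ge0$, and $\kappa>0$, define

$$A^\pm_\nu(u)=\inf_{x>0}\frac{u\,\phi(\pm x)+\nu}{x},$$

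$$G(t,\nu)=\int_{-\infty}^tA^+_\nu(F(s))\,ds+\int_t^\infty A^-_\nu(1-F(s))\,ds-\kappa\nu .$$

If each transition has price $\nu$, then $A^+_\nu(u)$ is the cost of narrowing a fraction $u$ of the directions by one unit of log-variance. Likewise, $A^-_\nu(u)$ is the cost of widening them.

Let $\nu_\kappa$ be the largest maximizer of $\min_tG(t,\nu)$, and let $u_\kappa$ solve $A^+_{\nu_\kappa}(u)=A^-_{\nu_\kappa}(1-u)$.

**Theorem 4.3 (Quantile law).** *The level $u_\kappa$ is well defined, lies in $(0,\frac12)$, is nondecreasing in $\kappa$, and tends to $\frac12$ as $\kappa\to\infty$. Let $T\to\infty$ with $K/T\to\kappa$.*

*(i) The vectors $(T^{-1}\log D^K_{ii})_{i\le d}$ are bounded. Every limit point equals $(t,\dots,t)$, where $t$ is a $u_\kappa$-quantile and minimizes $\sup_\nu G(t,\nu)$.*

*(ii) For $D^\star$, the corresponding vectors are bounded, and every limit point equals $(t,\dots,t)$ with $t$ a median.*

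*(iii) If the $K$ transitions are equally spaced, the optimal variances are at most $O(T^2)$ times those of VI.*

*Proof.* See Appendix C. ∎

The following table collects the exponents of the fitted variances.

| Objective | $T^{-1}\log D_{ii}$ as $T\to\infty$ |
|---|---|
| Reverse KL (VI) | minimum $s_1$ |
| DAIS, equal spacing, $K\approx\kappa T$ | at most $s_1$ |
| DAIS, learned schedule, $K\approx\kappa T$ | $u_\kappa$-quantile |
| DAIS, learned schedule, $K=\infty$ | median |
| Symmetrized KL | midrange $(s_1+s_d)/2$ |
| Forward KL (true variance) | maximum $s_d$ |

Additional transitions move the fit up the spectrum, in line with the improvement in $K$ that Zenn & Bamler (2024) observe. The improvement stops at the median.

**Limitations.** All results assume one particle and perfect transitions, and we make no claim about a small number of uncorrected leapfrog steps. Theorems 4.1–4.3 concern Gaussian targets. The bounds on $D^\star$ are uniform in $\Sigma$, but we prove $D^K\to D^\star$ only for fixed $\Sigma$.

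## 5 Examples

### 5.1 Bimodal Target Distribution

The length also discounts a distant mode. Let $p=\frac12(p_0+p_1)$ with $p_i=\mathcal N(\mu_i,\sigma^2I)$, and let $L=\|\mu_1-\mu_0\|/\sigma$. The first experiment of Zenn & Bamler (2024) has $L=4\sqrt d$.

**Proposition 5.1.** *Let $L\to\infty$, in any dimensions. The infimum of $\Lambda$ over Gaussian $q_0$ tends to $\pi/2$. Any Gaussians with $\Lambda(q_0)\le\pi/2+o(1)$ satisfy $\min_i\mathrm{TV}(q_0,p_i)\to0$.*

*Proof.* See Appendix D. ∎

Thus the limiting objective is mode-seeking for well-separated modes. Missing a mode costs a bounded length, although it costs order $L^2$ in symmetrized KL divergence.

### 5.2 Gaussian Process Regression

Consider a stationary process on a periodic grid of $d$ points, observed everywhere with a fixed noise variance. Suppose that the kernel matrix has eigenvalues of order $d\,j^{-\zeta}$, where $\zeta>1$. The posterior covariance is circulant, with eigenvalues of order $\min\{1,d\,j^{-\zeta}\}$.

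By (2), the true variance has order $d^{1/\zeta-1}$, the symmetrized KL variance has order $d^{(1/\zeta-\zeta)/2}$, and the VI variance has order $d^{1-\zeta}$.

Theorem 4.2 with $R=5$ shows that at least $d/4$ eigenvalues exceed $v/5$. Together with part (i), this gives $v\asymp d^{1-\zeta}$. Here, learning the schedule reduces a polynomial advantage over VI to a constant factor.

### 5.3 Bayesian Linear Regression

Take a standard normal prior and $\alpha d$ observations, $0<\alpha<1$. Suppose that the design matrix has orthogonal rows of equal norm and columns of equal norm. Then $\Sigma=I-(1-\varepsilon)\Pi$, where $\Pi$ is a projector with constant diagonal $\alpha$ and $\varepsilon\in(0,1)$ tends to zero with the noise.

**Proposition 5.2.** *For this target, $D^\star=vI$, where $v$ is the positive root of*

$$v^2-(1-\varepsilon)(1-2\alpha)\,v-\varepsilon=0 .$$

*Proof.* See Appendix D. ∎

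As $\varepsilon\to0$, there is a phase transition at $\alpha=\frac12$:

$$v\sim\begin{cases}1-2\alpha,&\alpha<\frac12,\\ \sqrt\varepsilon,&\alpha=\frac12,\\ \varepsilon/(2\alpha-1),&\alpha>\frac12.\end{cases}$$

In comparison, the true variance tends to $1-\alpha$. The symmetrized KL variance is asymptotic to $\sqrt{\varepsilon(1-\alpha)/\alpha}$, and the VI variance to $\varepsilon/\alpha$.

For $\alpha>\frac12$, a fraction $\alpha$ of the ratios tends to $1/(2\alpha-1)$. This exceeds $R$ whenever $\alpha<\frac12+\frac1{2R}$, which proves the sharpness claim. Suitable circulant projectors exist in every rank when $d$ is odd.

For the same spectrum in the setting of Theorem 4.3, let $\varepsilon=e^{-T}$, $\alpha\le\frac15$, and $\kappa\log(1/\alpha)\le1$. Appendix D shows that $D^K_{ii}=\varepsilon\,\alpha^{-K}e^{o(T)}$. On this scale, each transition multiplies the fitted variance by $1/\alpha$.

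## 6 Conclusion

The annealing schedule determines which features of the posterior $\mathrm{DAIS}_0$ fits. On Gaussian targets with perfect transitions, a learned schedule leads to a quantile of the spectrum, which rises to the median as transitions are added. This protects the fit against a minority of tightly constrained directions. When such directions form a majority, as in Sections 5.2 and 5.3, the gain over VI can remain bounded however many transitions are used. A tighter bound on $\log Z$ can therefore come with much worse variance estimates.

## A Proof of Theorem 4.1

Let $a\ne0$, so that $r:=\|g\|>0$ on $[0,1]$ and $\ell$ is smooth at $a$. Define

$$w=\beta(1-\beta),\qquad\gamma=\frac{\sum_jg_j^3}{r^2},\qquad\theta=1-2\beta-w\gamma,$$

$$h_j=\frac{\partial g_j}{\partial a_j}=\frac{\lambda_j}{\tau_j^2}=1+(1-2\beta)g_j-wg_j^2 .$$

With primes denoting derivatives in $\beta$, direct calculation gives

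$$g_j'=-g_j^2,\qquad r'=-\gamma r,\qquad\frac{\partial h_j}{\partial a_j}=(wh_j)',\qquad 1+\theta g_j=h_j+wg_j(g_j-\gamma).\tag{3}$$

**Convexity in $a$.** The second derivative of $r$ in a direction $u\neq0$ is

$$\frac1r\sum_ju_j^2\big(h_j^2+g_j(wh_j)'\big)-\frac1{r^3}\Big(\sum_ju_jg_jh_j\Big)^2 .$$

We integrate the terms containing $(wh_j)'$ by parts. The boundary terms vanish because $w(0)=w(1)=0$, and $(g_j/r)'=-g_j(g_j-\gamma)/r$. By (3),

$$u^\top\nabla^2\ell\,u=\int_0^1\frac1r\Big[\sum_ju_j^2h_j(1+\theta g_j)-\frac1{r^2}\Big(\sum_ju_jg_jh_j\Big)^2\Big]d\beta.\tag{4}$$

Fix $\beta\in(0,1)$. All $g_j$ lie in $J=(-\frac1{1-\beta},\frac1\beta)$, and so does their weighted mean $\gamma$. Therefore $\theta\in(-\beta,1-\beta)$, and $1+\theta x>0$ on $J$. Using (3) and $\sum_jg_j^2(g_j-\gamma)=0$, we obtain

$$\sum_j\frac{g_j^2h_j}{1+\theta g_j}=r^2-w\sum_jg_j^2(g_j-\gamma)\Big(\frac{g_j}{1+\theta g_j}-\frac\gamma{1+\theta\gamma}\Big)\le r^2,\tag{5}$$

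because $x/(1+\theta x)$ is strictly increasing on $J$. The Cauchy–Schwarz inequality gives

$$\Big(\sum_ju_jg_jh_j\Big)^2\le\sum_ju_j^2h_j(1+\theta g_j)\cdot\sum_j\frac{g_j^2h_j}{1+\theta g_j}.\tag{6}$$

By (5) and (6), the integrand in (4) is nonnegative. So $\ell$ is convex on segments that avoid $0$. For $d\ge2$, continuity extends this to all segments, and for $d=1$ we have $\ell=|a|$.

If (4) vanishes, then (5) and (6) are equalities. The first forces all nonzero $a_j$ to be equal, and the second then forces $u\propto a$. For such $a$, we have $\ell(ta)=|t|\,\|a\|$. Consequently, *$\ell$ is not constant on any nondegenerate segment.*

**Convexity in $b$.** We use the standard majorization argument with exterior powers (Bhatia, 1997). Sort $a(b)$ in decreasing order. Since $M$ has the same spectrum as $\Sigma^{-1/2}D\Sigma^{-1/2}$,

$$\sum_{j\le k}a_j(b)=\max_{\|x\|=1}\log\sum_{|I|=k}e^{\sum_{i\in I}b_i}\big((\wedge^k\Sigma^{-1/2})x\big)_I^2 .$$

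This is convex in $b$, and affine for $k=d$. Let $b^t=(1-t)b^0+tb^1$ and $\bar a^t=(1-t)a(b^0)+ta(b^1)$. Then $a(b^t)$ is majorized by $\bar a^t$, so it is a convex combination of permutations of $\bar a^t$. Since $\ell$ is symmetric and convex,

$$\ell(a(b^t))\le\ell(\bar a^t)\le(1-t)\ell(a(b^0))+t\,\ell(a(b^1)).\tag{7}$$

**Uniqueness.** We have $\ell(a)\ge\|\int g\|=\|a\|$, so the objective is coercive in $b$ and has a minimizer. If $b^0$ and $b^1$ are minimizers, (7) shows that $\ell(\bar a^t)$ is constant. Hence $a(b^0)=a(b^1)$.

It follows that $\operatorname{tr}M=\sum_ie^{b_i}(\Sigma^{-1})_{ii}$ is constant on the convex set of minimizers. This function is strictly convex, so the set is a single point.

**Convergence.** Let $\ell^\star$ be the minimum and write $x_k=(x_{jk})_j$. For $D^\star$, split $\int r$ into $K$ equal parts. Then $\|x_k\|\le\ell^\star/K$, so the optimal gap is at most $e^{\ell^\star/K}(\ell^\star)^2/(4K)$.

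For a joint minimizer, (1) therefore gives $\eta:=\max_{j,k}|x_{jk}|\to0$. Within one step, $|g_j|$ varies by a factor of at most $e^\eta$, so $\ell\le e^\eta\sum_k\|x_k\|$. With $\phi(x_{jk})\ge e^{-\eta}x_{jk}^2/2$ and Cauchy–Schwarz, we get

$$\Delta\ge e^{-3\eta}\ell^2/(4K).$$

Thus the value of $\ell$ at $D^K$ tends to $\ell^\star$. Coercivity and uniqueness give $D^K\to D^\star$. ∎

## B Proof of Theorem 4.2

If $\Sigma$ is diagonal, then $D^\star=\Sigma$ and all claims are immediate. Otherwise $a\ne0$ for every $D$.

Substituting $\beta\mapsto1-\beta$ shows that $\ell(-a)=\ell(a)$. Hence $(D^\star)^{-1}$ is the minimizer for $\Sigma^{-1}$, and it suffices to prove one inequality in each of (i) and (ii).

Write $M=V\operatorname{diag}(\lambda)V^\top$ with $V$ orthogonal. The quantity $r^2$ is the trace of a rational function of $M$. Differentiating it gives

$$\frac{\partial\ell}{\partial b_i}=\sum_jV_{ij}^2\,\psi(\lambda_j),\qquad\psi(\lambda)=\int_0^1\frac{\lambda(\lambda-1)}{(1-\beta+\beta\lambda)^3\,r(\beta)}\,d\beta.\tag{8}$$

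**Part (i).** Keep $r$ fixed at the optimum and substitute $y=\beta\lambda/(1-\beta+\beta\lambda)$. Then

$$\psi(\lambda)=\Big(1-\frac1\lambda\Big)H(\lambda),\qquad H(\lambda)=\int_0^1\frac{y\,dy}{\beta\,r(\beta)},\qquad\beta=\frac y{y+\lambda(1-y)} .$$

Each $\beta|g_j|=|1-1/\tau_j|$ is nondecreasing in $\beta$, and hence so is $\beta r$. For fixed $y$, $\beta$ decreases with $\lambda$. So $H$ is positive and nondecreasing, and $\psi(\lambda)\ge(1-1/\lambda)H(1)$ for all $\lambda>0$.

Since (8) vanishes at the optimum,

$$0\ge1-(M^{-1})_{ii}=1-\Sigma_{ii}/D^\star_{ii}.$$

**Part (ii).** By the formula for $h_j$ and (3), $\sum_jg_jh_j/r=\sum_jg_j/r+(wr)'$. Summing (8) over $i$ therefore yields the balance equation

$$\int_0^1\frac{\sum_jg_j}{\|g\|}\,d\beta=0.\tag{9}$$

For fixed $\beta$, let $X=g_j$ with $j$ uniformly distributed, and put $\operatorname{c}(X)=\mathbb EX/\sqrt{\mathbb EX^2}$. Equation (9) says that $\int_0^1\operatorname c(X)\,d\beta=0$.

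Let $\alpha$ be the fraction of indices with $\lambda_j\ge R$, which we call large. We may assume $\alpha>\frac12$. Put

$$\eta=\frac1{R-1},\qquad A=\frac1{\beta+\eta},\qquad B=\frac1{1-\beta}.$$

Large indices have $g_j\in[A,1/\beta)$, and the others have $g_j\in(-B,A)$.

*Step 1: averaging the large entries.* Replace these entries by their mean $\bar A\ge A$, and call the result $Y$. Their variance is at most $(1/\beta-A)^2/4=A^2\eta^2/(4\beta^2)$, and $\mathbb EY^2\ge\alpha A^2$. Hence

$$\mathbb EX=\mathbb EY,\qquad\mathbb EY^2\le\mathbb EX^2\le\Big(1+\frac{\eta^2}{4\beta^2}\Big)\mathbb EY^2 .$$

Since $|\operatorname c(Y)|\le1$, equation (9) implies

$$\int_0^1\operatorname c(Y)\,d\beta\le\int_0^\infty\Big[1-\Big(1+\frac{\eta^2}{4\beta^2}\Big)^{-1/2}\Big]d\beta=\frac\eta2.\tag{10}$$

*Step 2: the other entries.* For $u\in(0,1]$ and $t\ge0$, let

$$\chi(u,t)=\frac{u-(1-u)t}{\sqrt{u+(1-u)t^2}} .$$

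Differentiation shows that $\chi$ is increasing in $u$ and nonincreasing in $t$. Set $t=B/\bar A$.

If $\mathbb EY\le0$, replace the other entries by their mean $-t'\bar A$, where $0<t'\le t$. This keeps the mean and does not raise the second moment, so $\operatorname c(Y)\ge\chi(\alpha,t')$.

If $\mathbb EY>0$, spread the other entries to $\{-B,\bar A\}$ while keeping their mean. This does not lower the second moment, so $\operatorname c(Y)\ge\chi(u,t)$ for some $u\ge\alpha$.

In both cases, $\operatorname c(Y)\ge\chi(\alpha,B/A)$.

*Step 3: integration.* Let $\rho(y)=\sqrt{\alpha(1-y)^2+(1-\alpha)y^2}$. Then

$$\chi\Big(\alpha,\frac y{1-y}\Big)=-\frac{d\rho}{dy}.\tag{11}$$

With $y=(\beta+\eta)/(1+\eta)$, we have $B/A=y/(1-y)$. So (10) gives

$$\frac\eta2\ge(1+\eta)\Big[\rho\Big(\frac\eta{1+\eta}\Big)-\rho(1)\Big]\ge\sqrt\alpha-(1+\eta)\sqrt{1-\alpha}.$$

Thus $\sqrt\alpha-\sqrt{1-\alpha}\le\eta(\frac12+\frac1{\sqrt2})$. Multiplying by $\sqrt\alpha+\sqrt{1-\alpha}\le\sqrt2$ yields $2\alpha-1\le2\eta$, as claimed.

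**Part (iii).** Minimize over matrices $D=vI$. By (8), the gradient at this point is the diagonal of $\psi(v\Sigma^{-1})$. This matrix is a linear combination of the spectral projectors of $\Sigma$, so all entries of the gradient are equal. Their sum vanishes by the choice of $v$. The gradient is therefore zero, and Theorem 4.1 gives $D^\star=vI$. ∎

## C Proof of Theorem 4.3

**The Level $u_\kappa$.** The functions $A^\pm_\nu(u)$ are continuous and jointly concave in $(u,\nu)$, and they vanish if $u=0$ or $\nu=0$.

For $u,\nu>0$, each infimum has a unique minimizer $x$, provided that we allow $x=\infty$ for $A^-$. That case occurs exactly when $\nu\ge u$, and then $A^-_\nu(u)=u$. The minimizer varies continuously, so the envelope theorem gives the continuous derivatives

$$\partial_uA^\pm=\phi(\pm x)/x>0,\qquad\partial_\nu A^\pm=1/x,$$

read as $1$ and $0$ at $x=\infty$. Also, $A^-_\nu(u)\le u$, and $A_\nu^\pm(u)\sim\sqrt{2u\nu}$ as $\nu\to0$.

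For $\nu>0$, the equation $A^+_\nu(u)=A^-_\nu(1-u)$ therefore has a unique root $u(\nu)>0$, which tends to $\frac12$ as $\nu\to0$. Since $\phi(x)>\phi(-x)$ for $x>0$, we have $u(\nu)<\frac12$.

To see that $u(\nu)$ decreases, let $\vartheta$ be the common value at the root, and let $x$ and $y$ be the minimizers for $A^+$ and $A^-$. If $y<\infty$, the first-order conditions give

$$\int_0^x\Big(1-\frac{e^z-1}{e^x-1}\Big)dz=\frac\nu\vartheta=\int_0^y\Big(1-\frac{1-e^{-z}}{1-e^{-y}}\Big)dz .$$

The left side exceeds $x/2$ by convexity, and the right side is below $y/2$ by concavity. So $x<y$, which also holds if $y=\infty$. Hence $A^+_\nu(u)-A^-_\nu(1-u)$ has positive derivatives in both $u$ and $\nu$ at the root, and $u(\nu)$ decreases.

The right derivative of $G$ in $t$ has the sign of $F(t)-u(\nu)$. So $G$ is convex in $t$, with the $u(\nu)$-quantiles as its minimizers, and

$$\min_tG(t,\nu)=\Psi(\nu)-\kappa\nu,\qquad\Psi(\nu)=\int_{s_1}^{s_d}\min\{A^+_\nu(F),A^-_\nu(1-F)\}\,ds .$$

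The function $\Psi$ is concave, bounded by $s_d-s_1$, and of order $\sqrt\nu$ near $0$. Therefore $0<\nu_\kappa\le(s_d-s_1)/\kappa$, and $\nu_\kappa$ is nonincreasing in $\kappa$. This proves the claims about $u_\kappa=u(\nu_\kappa)$.

The minimax theorem for continuous convex–concave functions, with $t$ in a compact interval, also gives

$$G^\star:=\min_{t\in[s_1,s_d]}\sup_{\nu\ge0}G(t,\nu)=\min_tG(t,\nu_\kappa).$$

**Step 1: The Variance Ratios.** Let $\tilde b$ be the vector $b/T$ sorted in decreasing order, and sort $a$ in the same way. Put $E=\operatorname{diag}(e^{Ts_j})$. Then

$$\sum_{j\le k}a_j=2\log\big\|\wedge^k(D^{1/2}UE^{-1/2})\big\| .$$

The entries of this exterior power are $\det(U_{IJ})\exp\big(\frac12\sum_{i\in I}b_i-\frac T2\sum_{j\in J}s_j\big)$. Its norm is comparable to its largest entry, and no minor vanishes. Taking differences in $k$ gives, uniformly in $D$,

$$a_j=T(\tilde b_j-s_j)+O(1).\tag{12}$$

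**Step 2: Reduction to Equal Exponents.** For $c\in\mathbb R^d$ and $\nu>0$, let $n_\pm(z)=\#\{j:\pm c_j>z\}/d$ and

$$C_\nu(c)=\int_0^\infty\big[A^+_\nu(n_+(z))+A^-_\nu(n_-(z))\big]dz .$$

Then $C_\nu(t\mathbf 1-s)=G(t,\nu)+\kappa\nu$. If $c$ is sorted in decreasing order,

$$C_\nu(c)=\sum_j\big[\omega^+_j\max\{c_j,0\}+\omega^-_{d+1-j}\max\{-c_j,0\}\big],\tag{13}$$

where $\omega_j^\pm=A_\nu^\pm(j/d)-A_\nu^\pm((j-1)/d)>0$.

Since $s$ is nondecreasing and $\tilde b$ is nonincreasing, the closed intervals with endpoints $s_j$ and $\tilde b_j$ intersect pairwise. They therefore share a point $t$. Each $t-s_j$ lies between $0$ and $\tilde b_j-s_j$, so (13) gives

$$C_\nu(t\mathbf 1-s)\le C_\nu(\tilde b-s),\quad\text{with equality only if }\tilde b=t\mathbf 1.\tag{14}$$

**Step 3: A Lower Bound for Every Schedule.** Let $y=\log\frac\beta{1-\beta}$, and let $S$ be the logistic function. Then

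$$\xi_j(y):=\frac{d\log\tau_j}{dy}=S(y+a_j)-S(y).$$

Call $j$ *active* at points $y$ between $0$ and $-a_j$. The points $0,-a_1,\dots,-a_d$ cut the line into two rays and at most $d$ bounded intervals $I$. On each $I$, a fixed fraction $u_I$ of the indices is active, and their $\xi_j$ have a common sign $\pm$. By construction, $\sum_I|I|A_\nu^\pm(u_I)=C_\nu(a)$.

Remove a length $\sqrt T$ from both ends of each $I$, discarding intervals that become empty. On what remains, active indices satisfy $|\xi_j|\ge1-\eta$, where $\eta=2e^{-\sqrt T}$.

Insert the at most $2d$ new endpoints into the schedule. This does not increase $\Delta$, because $\phi(x+x')\ge\phi(x)+\phi(x')$ when $x$ and $x'$ have the same sign. A step of length $z$ inside a shortened interval now satisfies

$$\frac1d\sum_j\phi(x_{jk})+\nu\ge u_I\,\phi(\pm(1-\eta)z)+\nu\ge(1-\eta)\,z\,A^\pm_\nu(u_I).$$

Summing over the steps and using (12), we obtain for each fixed $\nu>0$, uniformly in $D$ and the schedule,

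$$\frac{2\Delta}{dT}\ge(1-o(1))\,C_\nu(\tilde b-s)-\kappa\nu-o(1).\tag{15}$$

**Step 4: A Matching Schedule.** Take $D=e^{Tt}I$, so that the intervals have lengths $Tl_I$ with $l_I$ fixed. Choose $\kappa_I>0$ with $\sum_I\kappa_I<\kappa$. Use $\lceil\kappa_IT\rceil$ equal steps on each $I$ and one step on each ray. For large $T$, this requires at most $K$ steps.

We always have $|\xi_j|\le1$, and the integral of $|\xi_j|$ outside the active range of $j$ is at most $2\log2$. By superadditivity, all inactive terms of (1) together contribute $O(1)$. Hence

$$\limsup\frac{2\Delta}{dT}\le\sum_I\kappa_Iu_I\,\phi(\pm l_I/\kappa_I).$$

The right side is convex in $(\kappa_I)$, and the budget constraint is strictly feasible. By Lagrange duality, its infimum equals

$$\sup_{\nu\ge0}\Big[\sum_Il_IA^\pm_\nu(u_I)-\kappa\nu\Big]=\sup_{\nu\ge0}G(t,\nu).$$

Minimizing over $t$ shows that the optimal gap satisfies $\limsup2\Delta/(dT)\le G^\star$.

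**Part (i).** Step 4, (15), and (13) show that the optimal $\tilde b$ are bounded. They also show that every limit point satisfies $C_\nu(\tilde b-s)-\kappa\nu\le G^\star$ for all $\nu>0$. With $t$ from Step 2,

$$G^\star\le G(t,\nu_\kappa)\le C_{\nu_\kappa}(\tilde b-s)-\kappa\nu_\kappa\le G^\star .$$

Equality holds throughout. So $t$ is a $u_\kappa$-quantile, and $\tilde b=t\mathbf 1$ by (14). The bound for the other values of $\nu$ then reads $\sup_\nu G(t,\nu)\le G^\star$.

**Part (ii).** Each $\xi_j$ differs from the signed indicator of its active range by at most $4\log2$ in $L^1$. Therefore

$$\ell(a)=\int\|\xi(y)\|\,dy=\sqrt d\,C(a)+O(d),$$

where $C$ is defined like $C_\nu$ with both $A^\pm_\nu(u)$ replaced by $\sqrt u$. By (12) and (13), the optimal $\tilde b$ are bounded, and their limit points minimize $C(\tilde b-s)$. By (14), each limit point has the form $t\mathbf 1$. The right derivative of $C(t\mathbf 1-s)$ is $\sqrt{F(t)}-\sqrt{1-F(t)}$, so $t$ is a median.

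**Part (iii).** By superadditivity, $D=e^{Ts_1}I$ has gap at most $\frac12\sum_j\phi(T(s_1-s_j))=O(T)$. With equal spacing, the first step alone costs at least $\frac12\phi\big(\log(1+(\lambda_{\max}-1)/K)\big)$. The minimizer therefore has

$$D_{ii}(\Sigma^{-1})_{ii}\le\lambda_{\max}=O(KT)=O(T^2).\qquad∎$$

## D Proofs for the Examples

**Proposition 5.1.** Let $\mathrm{BC}(q,p)=\int\sqrt{qp}$. The curve $\sqrt{\pi_\beta}$ lies on the unit sphere of $L^2$ and has length $\Lambda/2$. This gives the classical bound (cf. Gelman & Meng, 1998)

$$\Lambda(q_0)\ge2\arccos\mathrm{BC}(q_0,p).$$

Project onto the axis through the two modes, in units of $\sigma$. The image of $q_0$ is Gaussian with some variance $s^2$, and its mean is at distance at least $L/2$ from one of the modes. Projection does not decrease $\mathrm{BC}$, so, uniformly in $s$,

$$\min_i\mathrm{BC}(q_0,p_i)\le\sqrt{\frac{2s}{1+s^2}}\,e^{-L^2/(16(1+s^2))}=O(L^{-1/2}).$$

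Since $\sqrt p\le(\sqrt{p_0}+\sqrt{p_1})/\sqrt2$, it follows that

$$\mathrm{BC}(q_0,p)\le\tfrac1{\sqrt2}\max_i\mathrm{BC}(q_0,p_i)+o(1).$$

Thus $\Lambda(q_0)\ge\pi/2-o(1)$ for every Gaussian. Moreover, $\Lambda(q_0)\le\pi/2+o(1)$ forces $\max_i\mathrm{BC}(q_0,p_i)\to1$, which implies the claimed convergence in total variation.

It remains to show that $\Lambda(p_0)\to\pi/2$. Let $X=\log(p_1/p_0)$, which is $\mathcal N(-L^2/2,L^2)$ under $p_0$. Put $W=L^{-2}\log(1+e^X)$ and $\beta=1-z/L^2$. Then

$$\pi_\beta\propto p_0(1+e^X)^\beta=(p_0+p_1)e^{-zW},\qquad\Lambda(p_0)=\int_0^{L^2}\sqrt{\operatorname{Var}_{\pi_\beta}W}\,dz .$$

In mean square, $W\to0$ under $p_0$ and $W\to\frac12$ under $p_1$. So the integrand tends to $\frac12e^{-z/4}/(1+e^{-z/2})$, whose integral over $(0,\infty)$ is $\pi/2$.

For domination, put $\bar\beta=\max\{\beta,\frac12\}$. The normalizer of $p_0(1+e^X)^\beta$ is at least $1$. Treating $X\le0$ and $X>0$ separately gives, for $L\ge1$,

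$$\mathbb E_{\pi_\beta}W^2\le2L^{-4}\,\mathbb E_{p_0}\big[(1+|X|)^2e^{\bar\beta X}\big]\le Ce^{-\bar\beta(1-\bar\beta)L^2/2}\le Ce^{-z/8},$$

with $C$ an absolute constant. Dominated convergence completes the proof. ∎

**Proposition 5.2.** By Theorem 4.2, $D^\star=vI$ with $\varepsilon<v<1$. A fraction $\alpha$ of the $g_j$ equals $1/(\beta+\frac\varepsilon{v-\varepsilon})$, and the rest equal $-1/(\frac1{1-v}-\beta)$.

After an affine change of variable from $\beta$ to $y$, these two values are proportional to $1/y$ and $-1/(1-y)$, with a common factor. The variable $y$ runs from

$$y_0=\frac{\varepsilon(1-v)}{v(1-\varepsilon)}\qquad\text{to}\qquad y_1=\frac{1-v}{1-\varepsilon}>y_0 .$$

By (9) and (11), $\rho(y_0)=\rho(y_1)$. Since $\rho(y)^2=\alpha-2\alpha y+y^2$, this means $y_0+y_1=2\alpha$, which is the stated quadratic equation. ∎

**The Finite-$K$ Example in Section 5.3.** Here $s_j\in\{-1,0\}$. For $t\in[-1,0]$,

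$$G(t,\nu)=(t+1)A^+_\nu(\alpha)-t\,A^-_\nu(1-\alpha)-\kappa\nu .$$

Let $x=\log(1/\alpha)$ and $\nu_0=x-(1-\alpha)$. Then $x$ is the minimizer that defines $A^+_{\nu_0}(\alpha)$, and this value is $1-\alpha$. For $\alpha\le\frac15$, we have $\nu_0\ge1-\alpha$, so $A^-_{\nu_0}(1-\alpha)=1-\alpha$ as well.

Thus $G(t,\nu_0)$ is constant in $t$, and $\partial_\nu G(t,\nu_0)=(t+1)/x-\kappa$. By concavity in $\nu$, $\sup_\nu G(t,\nu)$ equals this constant when $t=-1+\kappa x$ and exceeds it otherwise. Theorem 4.3(i) gives $D^K_{ii}=\varepsilon\,\alpha^{-K}e^{o(T)}$. ∎
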